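\documentclass{article}
\usepackage{natbib, amssymb, amsthm, amsmath, times}
\usepackage[margin=3cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}

\title{Drilling down after cluster extent inference:\\ when voxelwise localization is free, and when it is not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster extent inference detects weak, extended signals but does not identify any active voxel. A researcher who also wants voxelwise conclusions seems obliged to divide $\alpha$ between two methods. We show that this depends on the source of the thresholds. Suppose that the null field is Gaussian white noise smoothed with a known positive kernel supported on a cube, that the cluster-forming threshold is subcritical, and that the extent threshold exceeds a non-explicit constant determined by these two. Then cluster inference at level $\alpha$, with its true discovery proportion bounds, can be followed by Bonferroni and Simes inference at the same level $\alpha$ inside the significant clusters. The familywise error rate of the whole analysis is at most $\alpha$ for every signal. This holds for extent thresholds calibrated by the expected number of clusters, and also for exact quantiles if the second stage omits a layer along the edge of the mask. With permutation thresholds the conclusion is reversed. If only invariance is assumed and the extent threshold is fixed in advance, no method consistent with cluster inference improves on closed testing, for generic data and any region that stays clear of one non-significant patch. Even with independent Gaussian errors, the sign-flipping version of the two-stage analysis can have an error rate above $0.096$ at nominal level $0.05$.
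\end{abstract}

\section{Introduction}

A statistic image from a neuroimaging experiment has a $z$-score for each of some 200,000 voxels. There are two classic ways to control the familywise error rate (FWER) over such an image. Voxelwise inference declares a voxel active if its score exceeds a high threshold. Cluster extent inference \citep{Friston1994} uses a much lower threshold $z$, and reports the connected supra-threshold sets with more than $k$ voxels. It is the more sensitive method for weak and extended signals, but all it says about a significant cluster is that an active voxel lies somewhere inside \citep{Woo2014}.

\cite{Goeman2022} showed that more can be said at no cost. Using closed testing, they obtained simultaneous lower bounds on the true discovery proportion (TDP) of all regions, at unchanged $z$, $k$ and $\alpha$. They also found the limits of these bounds. For $k\geq1$ no individual voxel is ever identified, and in dimension $d$ the certified TDP is at most about $dk^{-1/d}$, however strong the signal. They argued that every method consistent with cluster inference faces essentially the same limits, so that detection must be traded against localization. Which method to choose was left open.

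There is an obvious way to avoid choosing, which we call \emph{drilling down}. First find the significant clusters at level $\alpha$. Then apply a voxelwise method inside these clusters, corrected for the whole image, again at level $\alpha$. Such a hierarchy of tests goes back to \cite{Friston1996}. Under the global null hypothesis the first stage protects the second. In the presence of signal it does not: the first stage may produce a false cluster in one place, and the second a false voxel at the rim of a true cluster. The union bound gives only $2\alpha$, and follow-up inference inside clusters is generally regarded as invalid \citep[e.g.][]{Andreella2023}. We prove two opposite results about it.

\begin{enumerate}
\item \emph{With thresholds computed from a known null field, drilling down is free} (Theorem \ref{thm main}). The researcher keeps every significant cluster and the $k$-separator TDP bounds of \cite{Goeman2022}, and adds the Bonferroni and Simes conclusions inside the clusters at the full level $\alpha$. Deep inside a cluster, a voxel may even be tested at a more liberal threshold than that of Bonferroni. The FWER is at most $\alpha$, without remainder term, for every signal. We assume a Gaussian moving average null field, a subcritical $z$, and $k$ above a non-explicit constant. If $k$ is an exact quantile, the second stage must stay away from the edge of the mask.

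\item \emph{With permutation thresholds it is not free.} In the model that assumes only invariance, with $k$ fixed and $z$ calibrated, closed testing gives the largest bound that is compatible with cluster inference, under mild conditions on the data and the region (Theorem \ref{thm rigid}). This proves the optimality claim of \cite{Goeman2022} for that model. In a Gaussian model, drilling down with sign-flipping thresholds can nearly double the FWER (Theorem \ref{thm double}).
\end{enumerate}

Earlier approaches to localization modify the cluster test or replace it. \cite{Poline1997} and \cite{Hayasaka2004} combine height and extent in one recalibrated test. The post hoc bounds of \cite{Rosenblatt2018}, \cite{Blanchard2020}, \cite{Durand2020} and \cite{Blain2022} allow drilling down but need not retain the significant clusters, and \cite{Peyrouset2025} document trade-offs among such bounds. The cluster depth tests of \cite{Frossard2022} give pointwise conclusions for time series, with asymptotic error control when each cluster contains at most one block of signal. Passing on the level of rejected hypotheses is familiar from Bonferroni-based procedures \citep{Meinshausen2008, Bretz2009}, in which every hypothesis owns an explicit share of $\alpha$. The cluster test comes with no such shares, and our main task is to find them.

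The key is a percolation inequality (Theorem \ref{thm spend}). It says that cluster inference spends almost none of its $\alpha$ within any fixed distance of an active voxel, whatever the geometry of the signal. A null voxel inside a true cluster, in contrast, is nearly always close to an active voxel. The two stages therefore make their errors in different places. The proof adapts the pattern and pattern-switching ideas of \cite{Kesten1963} and \cite{Madras1999} to dependent fields. All proofs are in Appendix \ref{sec proofs}.

\section{Motivating example}

\cite{Goeman2022} analyze a working memory experiment with 257,659 voxels. At $z=3.1$, random field theory gives $k=32$ and twelve significant clusters. The Bonferroni threshold for this image is a $z$-score of about $5.07$. Six of the clusters have peaks between $3.92$ and $5.02$, so Bonferroni would miss them altogether. The other six have peaks between $5.18$ and $9.73$. A researcher who has spent $\alpha$ on the cluster test gets TDP bounds of up to about 50\% for these, but may not call even the voxel with score $9.73$ active.

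Drilling down would report all twelve clusters with their TDP bounds, and also every voxel in them with a score above $5.07$. The same data give $k=72$ by permutation. We will see that the two ways of finding $k$ have different consequences for such a report. The example serves only to fix ideas: we do not claim that it meets the conditions of Theorem \ref{thm main}.

\section{Classic cluster inference} \label{sec classic}

Sets are written in capitals, events in calligraphic letters, and random quantities in boldface.

\subsection{Voxels and clusters}

Voxels are points of $\mathbb{Z}^d$, with $d\geq2$. Distances are in the maximum norm, and $B_r(v)$ is the cube of voxels within distance $r$ of $v$. Voxels at distance at most 1 are neighbors, which is 26-connectivity if $d=3$. Two sets are disconnected if no voxel of one is a neighbor of a voxel of the other. The dilation and the erosion of a set $V$ are
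\[
V^{+r}=\bigcup_{v\in V}B_r(v), \qquad V^{-r}=\{v\colon B_r(v)\subseteq V\}.
\]
The \emph{first} and \emph{last} voxels of a finite set are meant in lexicographic order. We write $\chi_V$ for the size of the largest connected subset of $V$. A $k$-separator of $V$ is a set $R$ with $\chi_{V\setminus R}\leq k$, and $s_k(V)$ is the smallest size of a $k$-separator.

\subsection{The null field and the $z$-scores}

Let $(\boldsymbol\xi_v)_{v\in\mathbb{Z}^d}$ be independent standard normal variables, which we call the noise. The null field is
\begin{equation} \label{eq field}
\bx_v=\sum_{w\in B_\rho(0)}\kappa_w\,\boldsymbol\xi_{v+w}, \qquad\textrm{where all $\kappa_w>0$ and $\sum_w\kappa_w^2=1$.}
\end{equation}
An example is a truncated Gaussian kernel of any width. The case $\rho=0$ gives independent voxels.

Fix a cluster-forming threshold $z$ and put $p=1-\Phi(z)$. The voxels of $\bU=\{v\in\mathbb{Z}^d\colon\bx_v>z\}$ are called \emph{open}. Let $\bC_v$ be the component of $\bU$ that contains $v$, or the empty set if $v$ is not open, and let $\theta_n=\PP(|\bC_0|>n)$. We assume that $z$ is subcritical, in the sense that
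\begin{equation} \label{eq subcritical}
\limsup_{n\to\infty} n^{-1}\log\theta_n<0.
\end{equation}
This holds for all large enough $z$ (Appendix \ref{sec prelim}).

The mask $M$ is any non-empty finite voxel set, of size $m$. It consists of an unknown set $A$ of active voxels and the set $N=M\setminus A$ of inactive ones. The model $\Omega$ contains all distributions of scores $(\mathbf{z}_v)_{v\in M}$ that can be coupled with the null field in such a way that $\mathbf{z}_v\leq\bx_v$ for all $v\in N$. Usually there is equality. Nothing is assumed about the scores of active voxels, which may depend on the noise in any way. We write $\mathbf{p}_v=1-\Phi(\mathbf{z}_v)$ and $\bZ=\{v\in M\colon\mathbf{z}_v>z\}$.

\subsection{The extent threshold and the TDP bound}

The significant clusters are the components of $\bZ$ with more than $k$ voxels. Let $0<\alpha\leq1/2$. We consider two ways of choosing $k$. Let $\lambda_k$ be the probability that a given voxel is the first voxel of a component of $\bU$ with more than $k$ voxels. This is the expected number of such components per voxel. The first calibration asks that
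\begin{equation} \label{eq E}
m\lambda_k\leq\alpha.
\end{equation}
Random field theory is based on an approximation of this expected number. The second calibration asks that
\begin{equation} \label{eq Q}
\alpha_M:=\PP(\chi_{M\cap\bU}>k)\leq\alpha,
\end{equation}
and includes the exact quantile.

A collection of bounds $\mathbf{a}(V)$, $V\subseteq M$, has the \emph{TDP guarantee} if, for every distribution in the model,
\[
\PP(\textrm{$\mathbf{a}(V)\leq|V\cap A|$ for all $V\subseteq M$})\geq1-\alpha.
\]
This includes strong FWER control for the voxels with $\mathbf{a}(\{v\})=1$. The bound of \citet[Theorem 1]{Goeman2022} is
\[
\check{\mathbf{a}}(V)=s_k(V\cap\bZ).
\]
It is positive for every significant cluster. If $\chi_{N\cap\bU}\leq k$, then $V\cap A$ is a $k$-separator of $V\cap\bZ$ for every $V$, so that $\check{\mathbf{a}}$ makes no error.

\section{Where cluster inference spends its $\alpha$}

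\subsection{A spending inequality}

One might expect cluster inference to use a fraction $|N|/m$ of its level. It uses less: inactive voxels near the signal cost almost nothing.

\begin{theorem} \label{thm spend}
Assume (\ref{eq field}) and (\ref{eq subcritical}). For every integer $r\geq1$ there are $c>0$ and $k_1$ such that, for all $k\geq k_1$ and all finite $W,A\subset\mathbb{Z}^d$,
\begin{align}
\EE\,\big|\{C\colon |C\cap W|>k\}\big| &\leq \lambda_k\big(|W^{-r}|+e^{-ck}|W\setminus W^{-r}|\big), \label{eq spend}\\
\EE\,\big|\{C\colon |C|>k\geq|C\setminus A|\}\big| &\geq \lambda_k(1-e^{-ck})\,|A^{+r}|, \label{eq release}
\end{align}
where $C$ ranges over the components of $\bU$.
\end{theorem}

The left-hand side of (\ref{eq spend}) is at least $\PP(\chi_{W\cap\bU}>k)$. In particular, (\ref{eq E}) implies (\ref{eq Q}) for large $k$. Inequality (\ref{eq release}) counts the false clusters that a signal prevents. It says that a signal on $A$ releases the share of the whole neighborhood $A^{+r}$. No regularity is required: $A$ may be a solid region, a web of thin lines or a single voxel.

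Two facts explain the theorem. A null cluster that is conditioned to exceed size $k$ typically does so by only a few voxels, so each voxel that it loses to the signal reduces its chance of survival by a constant factor. Such a cluster also contains many solid cubes of radius $r$, and it loses a voxel whenever the center of one of them falls in $A^{+r}$. Averaging over the position of the cluster combines these facts without loss in the leading constant.

\subsection{A \v{S}id\'ak form}

To handle exact quantiles we need the same statement for probabilities.

\begin{lemma} \label{lem sidak}
Assume (\ref{eq field}) and (\ref{eq subcritical}). For every $r\geq1$ and $0<\eta<1$ there is a $k_2$ such that, for all $k\geq k_2$, all masks with $\alpha_M\leq1/2$, and all $A\subseteq M^{-2k}$,
\[
\PP(\chi_{(M\setminus A)\cap\bU}\leq k)\geq(1-\alpha_M)^{1-(1-\eta)|A^{+r}|/m}.
\]
\end{lemma}

\section{Drilling down}

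\subsection{The second stage}

The second stage takes place in a set $M_0$. We take $M_0=M$ under calibration (\ref{eq E}), and $M_0=M^{-3k}$ under calibration (\ref{eq Q}). Let $\bS$ be the set of voxels of $M_0$ that belong to a significant cluster. Our default second stage is the single-step Simes bound \citep[see][]{Blanchard2020}, restricted to $\bS$:
\begin{equation} \label{eq simes}
\mathbf{b}(V)=\max_{1\leq i\leq m}\Big(|\{v\in V\cap\bS\colon\mathbf{p}_v\leq i\alpha/m\}|-i+1\Big).
\end{equation}
The term $i=1$ declares every voxel of $\bS$ active that passes the Bonferroni threshold.

Alternatively, the second stage may be another cluster analysis with a small fixed extent threshold $k'$, such as the value 14 recommended by \cite{Goeman2022}. Choose $z'$ such that a given voxel has probability at most $\alpha/m$ of being the first voxel of a connected set of $k'+1$ voxels on which $\bx$ exceeds $z'$. Then take
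\begin{equation} \label{eq second extent}
\mathbf{b}(V)=s_{k'}(\{v\in V\cap\bS\colon\mathbf{z}_v>z'\}).
\end{equation}
The choice between (\ref{eq simes}) and (\ref{eq second extent}) is made in advance. With (\ref{eq simes}) we put $k'=0$.

In either case we can add a rule for voxels deep inside a cluster. For $v\in\bS$, let $\mathbf{h}_v$ be the number of voxels in the largest cube $B_j(v)$ contained in $\bS$. For a constant $\gamma>0$, we declare active all voxels in
\[
\mathbf{D}=\{v\in\bS\colon\mathbf{p}_v\leq\gamma\,\mathbf{h}_v\,\alpha/m\}.
\]

\subsection{Error control}

The second stage needs only the share of $\alpha$ that belongs to a neighborhood of the signal. Let $A_0=A$ under (\ref{eq E}), and $A_0=A\cap M^{-2k}$ under (\ref{eq Q}). An event is \emph{increasing} if it is preserved when noise values are raised.

\begin{lemma} \label{lem second}
Assume (\ref{eq field}) and (\ref{eq subcritical}). There are $r\geq1$ and $\gamma>0$, depending only on $d$, $\kappa$, $z$ and $k'$, with the following property. For all $M$, $A$, $k$ and $\alpha$ there is an increasing event $\mathcal{E}$ with
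\[
\PP(\mathcal{E})\leq\frac{\alpha}{m}\Big(|M\cap A_0^{+r}|-\tfrac12|A_0|\Big),
\]
such that, if $\chi_{N\cap\bU}\leq k$ and $\mathcal{E}$ does not occur, then $\mathbf{D}\subseteq A$ and $\mathbf{b}(V)\leq|V\cap A|$ for all $V\subseteq M$.
\end{lemma}

By Theorem \ref{thm spend}, the first stage has left this share unused. That gives our main result.

\begin{theorem} \label{thm main}
Assume (\ref{eq field}) and (\ref{eq subcritical}). There are $k_0$ and $\gamma>0$, depending only on $d$, $\kappa$, $z$ and $k'$, such that the following holds for every mask $M$ and every $\alpha\leq1/2$. Let $k\geq k_0$, and suppose either that (\ref{eq E}) holds and $M_0=M$, or that (\ref{eq Q}) holds and $M_0=M^{-3k}$. Then
\[
\mathbf{a}^*(V)=\max\big\{\check{\mathbf{a}}(V),\ \mathbf{b}(V),\ |V\cap\mathbf{D}|\big\}
\]
satisfies, for every distribution in $\Omega$,
\[
\PP(\textrm{$\mathbf{a}^*(V)\leq|V\cap A|$ for all $V\subseteq M$})\geq1-\alpha.
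\]
\end{theorem}

With (\ref{eq simes}), the bound $\mathbf{a}^*$ is at least $\check{\mathbf{a}}$ everywhere, and on subsets of $\bS$ it is at least the Bonferroni and Simes bounds that would have been obtained by spending all of $\alpha$ on them. The set $\mathbf{D}$ goes further. If $\mathbf{h}_v=m^\delta$ with $0<\delta<1$, then a score of about $\sqrt{2(1-\delta)\log m}$ suffices, where Bonferroni needs $\sqrt{2\log m}$. In this sense a larger cluster makes localization easier. Neither (\ref{eq simes}) nor $\mathbf{D}$ requires solving a $k$-separator problem.

The theorem applies even if $\alpha_M=\alpha$ exactly. This is consistent with the admissibility theory of \cite{Goeman2021}: the cluster test may exhaust its level under the global null hypothesis, but it falls short under the other intersection hypotheses that matter here.

Under (\ref{eq E}), the condition $k\geq k_0$ holds automatically once $m>\alpha/\lambda_{k_0}$. The accounting does need such a condition. Take $d=2$, $\rho=0$ and $k=1$ on a large square mask, tune $z$ so that $m\lambda_1=\alpha$, and let every third row be strongly active. A fraction $5/12$ of the pairs of neighbors is inactive, and all inactive voxels, a fraction $2/3$, touch a significant cluster. The expected numbers of errors in the two stages then add up to about $13\alpha/12$.

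\section{Upper bounds for permutation thresholds}

So far the thresholds have not reacted to the signal. Permutation thresholds do. If active voxels produce few clusters in the permuted data, the threshold drops, and their share of $\alpha$ has already been spent when the second stage begins.

\subsection{The limits of permutation cluster inference}

Let the data be $y=(y_v)_{v\in M}$ with $y_v\in\mathbb{R}^n$. Let $G$ be a non-trivial finite group of linear maps of $\mathbb{R}^n$, such as the sign flips, acting on all voxels at once. A voxel is inactive if the distribution of its data is $G$-invariant. The model $\Omega_G$ consists of all distributions under which the inactive voxels are jointly invariant. The score of a voxel is $t(y_v)$, where $t$ is any statistic with $t(0)=-\infty$, so that a voxel without data is never supra-threshold.

As recommended by \citet[Section 6.2]{Goeman2022}, we fix $k\geq1$ and calibrate $z$. For $W\subseteq M$, let
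\[
t_W(y)=\max\Big\{\min_{v\in C}t(y_v)\colon\textrm{$C\subseteq W$ connected, $|C|=k+1$}\Big\},
\]
with $\max\emptyset=-\infty$. Let $z_W(y)$ be the $(\lfloor\alpha|G|\rfloor+1)$th largest of the values $t_W(gy)$, $g\in G$. The significant clusters are the components of $\{v\colon t(y_v)>z_M(y)\}$ with more than $k$ voxels. The closed testing bound is
\[
a(V;y)=\min\{|V\setminus W|\colon W\subseteq M,\ t_W(y)\leq z_W(y)\}.
\]
It has the TDP guarantee on $\Omega_G$, because the permutation test for $W=N$ is valid. It is positive for significant clusters, because $z_W\leq z_M$.

Call $y$ \emph{generic} if the values $t(gy_v)$, for $g\in G$ and $v\in M$, are finite and distinct. For the one-sample $t$-statistic with sign flips, data with a density are almost surely generic. A \emph{quiet patch} is a connected set $K\subseteq M$ of $k+1$ voxels with $t_K(y)\leq z_K(y)$, that is, one that is not significant when tested on its own.

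\begin{theorem} \label{thm rigid}
Let $b(V;y)$ be any non-randomized bound with the TDP guarantee on $\Omega_G$ that, for all data, is positive on every significant cluster. If $y$ is generic and $V$ is disconnected from some quiet patch, then
\[
b(V;y)\leq a(V;y)\leq s_k(V).
\]
In particular, no voxel of such a set $V$ is declared active.
\end{theorem}

This is stronger than admissibility. On these data and regions, closed testing dominates every competitor that is consistent with cluster inference.

\subsection{Drilling down with sign flips}

The proof of Theorem \ref{thm rigid} uses extreme distributions, but the same mechanism operates in an ordinary Gaussian model. Let $n$ subjects have observations with mean $\mu_v\geq0$ at voxel $v$ and independent standard normal errors. Compute one-sample $t$-statistics and fix $z$. Let $\hat{\mathbf{k}}$ and $\hat{\mathbf{u}}$ be the $(1-\alpha)$-quantiles, over all sign flips, of the largest cluster size and the largest statistic. Report the clusters larger than $\hat{\mathbf{k}}$, and the voxels inside them whose statistic exceeds $\hat{\mathbf{u}}$.

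\begin{theorem} \label{thm double}
Suppose that $p<\alpha$ and that (\ref{eq subcritical}) holds with $\rho=0$. For every $\varepsilon>0$ and every $k_0$ there are a mask and a mean $\mu$ such that, as $n\to\infty$, we have $\PP(\hat{\mathbf{k}}>k_0)\to1$, and the probability of reporting an entirely inactive cluster or an inactive voxel has limit inferior at least
\[
1-\frac{(1-\alpha)^2}{1-p}-\varepsilon.
\]
\end{theorem}

For $d=3$, $z=3.1$ and $\alpha=0.05$ the conditions hold, and the bound is about $0.0966-\varepsilon$.

\section{Discussion}

Whether detection must be traded against localization depends on how the cluster test is calibrated. A fixed threshold leaves part of $\alpha$ unused around the signal. Under the conditions of Theorem \ref{thm main}, that part pays for a complete voxelwise analysis of the significant clusters. A permutation threshold can hand the same part to the rest of the image, and then nothing remains for a second stage. The calibration that needs fewer assumptions for a single analysis is thus the more dangerous one for two analyses in sequence.

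The main limitation of Theorem \ref{thm main} is that $k_0$ is not explicit. Our proof relies on rare local patterns and would give a very large value, so it does not show that the thresholds used in practice are large enough. The constant $\gamma$ has not been optimized either. We have also assumed a known, stationary null field with finite range, whereas real images have estimated smoothness and longer correlations \citep{Eklund2016}. Permuting residuals, which \cite{Frossard2022} use to keep the permuted field stationary, should asymptotically behave like a fixed threshold. We have not proved this.

\appendix

\section{Proofs of Theorems and Lemmas} \label{sec proofs}

\subsection{Preliminaries} \label{sec prelim}

We use two standard facts. Harris' inequality \citep{Harris1960} says that two increasing, or two decreasing, events of independent real random variables are positively correlated. Next, at most $(e3^d)^n$ connected sets of $n$ voxels contain a given voxel.

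By (\ref{eq field}), the null field is an increasing function of the noise, and its restrictions to sets at distance more than $2\rho$ are independent. Any $n$ voxels include at least $n/(2\rho+1)^d$ that are congruent modulo $2\rho+1$. Together with Harris' inequality this gives, for finite $V$,
\begin{equation} \label{eq open}
p^{|V|}\leq\PP(V\subseteq\bU)\leq p^{|V|/(2\rho+1)^d}.
\end{equation}
Hence (\ref{eq subcritical}) holds whenever $e3^dp^{1/(2\rho+1)^d}<1$. Under (\ref{eq subcritical}) all components of $\bU$ are almost surely finite. The next lemma follows by the usual concatenation argument \citep[cf.][]{Kunz1978}.

\begin{lemma} \label{lem rate}
There is a $0<\zeta<\infty$ such that $\theta_n=e^{-\zeta n+o(n)}$ and $\lambda_n=e^{-\zeta n+o(n)}$.
\end{lemma}

\begin{proof}
Let $\pi_n$ be the probability that the origin is the first voxel of a connected set of $n$ open voxels. Then $\pi_n\leq\theta_{n-1}\leq(2n)^d\pi_n$. For some voxel $v$, such a set with last voxel $v$ exists with probability at least $\pi_n/(2n)^d$. Let $e_1$ be the first unit vector. A set with first voxel $v+e_1$ is disjoint from this set and adjacent to it, so Harris' inequality gives $\pi_{n+n'}\geq(2n)^{-d}\pi_n\pi_{n'}$. Iterating with $n$ fixed,
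\[
\limsup_{j\to\infty}\frac{-\log\pi_j}{j}\leq\frac{-\log\pi_n+d\log(2n)}{n}.
\]
Taking the limit inferior over $n$ shows that $\zeta=\lim-n^{-1}\log\pi_n$ exists. It is finite by (\ref{eq open}) and positive by (\ref{eq subcritical}). By stationarity, $\lambda_n=\sum_{j>n}\PP(|\bC_0|=j)/j$, which lies between $(\theta_n-\theta_{2n})/(2n)$ and $\theta_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm spend}}

Constants in this subsection depend only on $d$, $\kappa$, $z$ and $r$. We first represent the size of a component as a fixed number plus a binomial variable.

\paragraph{Blocks.}
Let $\ell=2r+2\rho+1$ and $b=(2\ell+1)^d$. Tile $\mathbb{Z}^d$ by blocks $Q=B_\ell(u)$, in such a way that the origin is a corner of a block. The \emph{inner noise} of $Q$ is the noise on $B_{\ell-\rho}(u)$. It affects no voxel outside $Q$. All noise that is not the inner noise of any block is \emph{outer noise}. Given the outer noise, the states $\bU\cap Q$ of the blocks are independent.

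Call $Q$ \emph{full} if all its voxels are open, and \emph{punctured} if only its center $u$ is not open. Call $Q$ \emph{regular} if the outer noise in $Q^{+\rho}$ is everywhere at least $-\omega$, where $\omega$ is a constant chosen below.

For every $v\in Q\setminus\{u\}$, the cube $B_\rho(v)$ contains a point of $B_{\ell-\rho}(u)\setminus B_\rho(u)$, because $\ell-\rho>\rho$. Confine the noise on $B_\rho(u)$ to a bounded set of positive probability on which $\bx_u>z$, and require the other inner noise values to exceed a large constant. Since all $\kappa_w$ are positive, this makes a regular block full. The same construction with $\bx_u<z$ makes it punctured. So there is an $s\in(0,1/4)$, depending on $\omega$, such that a regular block has conditional probability at least $s$ of being full and at least $s$ of being punctured.

We can therefore generate $\bU$ as follows. Draw the outer noise. Independently give each regular block one of the marks F, P and O, with probabilities $s$, $s$ and $1-2s$, and give each irregular block the mark O. Blocks marked F are full, blocks marked P are punctured, and the states of the other blocks are drawn independently from the appropriate residual distributions. Blocks marked F or P are called \emph{switches}.

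\paragraph{The skeleton.}
The skeleton $\mathcal{S}$ is the $\sigma$-field generated by the outer noise, the set of switches, and the states of all other blocks. Given $\mathcal{S}$, the centers of the switches are open independently with probability $1/2$. Let $\bC^\circ$ be the component of the origin when all switches are punctured, and $\bn$ the number of switches that it meets. A punctured block is connected and contains all other neighbors of its center. Hence $\bC_0$ consists of $\bC^\circ$ and the open centers of these $\bn$ switches. Given $\mathcal{S}$, it follows that
\begin{equation} \label{eq binomial}
|\bC_0|-|\bC^\circ|\sim\mathrm{Binomial}(\bn,1/2).
\end{equation}
We have $\bn\leq|\bC^\circ|$. The center of a switch is never the first voxel of $\bC_0$, so the event that the origin is the first voxel belongs to $\mathcal{S}$.

The next lemma is a pattern theorem in the sense of \cite{Madras1999}, which we prove by a change of measure.

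\begin{lemma} \label{lem pattern}
There are $\omega,\varepsilon,c>0$ such that $\PP(|\bC_0|>k,\ \bn<\varepsilon k)\leq e^{-(\zeta+c)k}$ for large $k$.
\end{lemma}

\begin{proof}
Suppose $|\bC_0|>k$. The blocks that meet $\bC_0^{+1}$ form a connected set of at least $k/b$ blocks, including that of the origin. Let $q_\omega$ be the probability that a block is irregular, so that $q_\omega\to0$ as $\omega\to\infty$. Pairwise non-adjacent blocks are irregular independently, and any set of blocks contains a fraction $2^{-d}$ that are pairwise non-adjacent. The probability that at least half of the blocks meeting $\bC_0^{+1}$ are irregular is therefore at most
\[
\sum_{j\geq k/b}(e3^d)^j\,2^j\,q_\omega^{j/2^{d+1}}.
\]
Fix $\omega$ so large that this is at most $e^{-(\zeta+1)k}$. This also fixes $s$. It remains to bound the probability of the event $\mathcal{B}$ that $k<|\bC_0|<\infty$, that $\bn<\varepsilon k$, and that at least $k/(2b)$ regular blocks meet $\bC_0^{+1}$.

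Let $\PP'$ be the law obtained by lowering the probability of the mark F to $s/2$ and raising those of P and O proportionally. We recover $\PP$ from $\PP'$ by independently changing the marks P and O of regular blocks to F with probability $s/(2-s)$. This only opens voxels, so $\PP'(|\bC_0|>k)\leq\theta_k$.

Fix the outer noise and a finite set $C$. The event $\mathcal{B}\cap\{\bC_0=C\}$ depends only on the marks and states of the blocks that meet $C^{+1}$. If $j$ of these are regular and $f$ are marked F, the likelihood ratio of $\PP$ to $\PP'$ on these blocks is
\[
2^f\Big(\frac{1-s}{1-s/2}\Big)^{j-f}\leq2^f(1-s/2)^{j-f}\leq4^fe^{-sj/2}.
\]
A full block that meets $\bC_0^{+1}$ is contained in $\bC_0$, so $f\leq\bn<\varepsilon k$. Also $j\geq k/(2b)$. For small $\varepsilon$ the ratio is thus at most $e^{-sk/(8b)}$. Summing over $C$ and integrating over the outer noise, we get $\PP(\mathcal{B})\leq e^{-sk/(8b)}\theta_k$. Now apply Lemma \ref{lem rate}.
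\end{proof}

Choose $0<\eta<1/4$ with $(1-4\eta)/(1+4\eta)\geq e^{-\zeta/2}$. Let $\mathbf{i}_0=k+1-|\bC^\circ|$ be the number of open centers needed for $|\bC_0|>k$. Call the skeleton \emph{good} if
\[
\bn\geq\varepsilon k\qquad\textrm{and}\qquad\mathbf{i}_0\geq(1/2+\eta)\bn.
\]
The probabilities $f(i)$ of the binomial distribution (\ref{eq binomial}) satisfy $f(i+1)/f(i)=(\bn-i)/(i+1)$. For a good skeleton, this gives $f(i+1)\leq\beta f(i)$ for all $i\geq\mathbf{i}_0$, where $\beta=(1-2\eta)/(1+2\eta)<1$. Consequently
\begin{equation} \label{eq overshoot}
\PP(|\bC_0|>k+j\mid\mathcal{S})\leq\beta^j\,\PP(|\bC_0|>k\mid\mathcal{S})\qquad\textrm{for all $j\geq0$.}
\end{equation}

\begin{lemma} \label{lem good}
There is a $c>0$ such that $\EE\big[|\bC_0|\,;\ |\bC_0|>k,\ \textrm{skeleton not good}\big]\leq e^{-ck}\lambda_k$ for large $k$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem rate}, the part with $|\bC_0|>2k$ is at most $e^{-2\zeta k+o(k)}$. On the remaining part, $\bn\leq|\bC_0|\leq2k$. In view of Lemmas \ref{lem rate} and \ref{lem pattern}, it suffices to treat skeletons with $\varepsilon k\leq\bn\leq2k$ and $\mathbf{i}_0<(1/2+\eta)\bn$.

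For such a skeleton put $\mathbf{i}_1=\max\{\mathbf{i}_0,\lceil\bn/2\rceil\}$ and $j=\lfloor\eta\varepsilon k\rfloor$. Since $f(\mathbf{i}_1)$ is the largest value of $f$ on $i\geq\mathbf{i}_0$,
\[
\PP(|\bC_0|>k\mid\mathcal{S})\leq(2k+1)f(\mathbf{i}_1).
\]
For large $k$ we have $\mathbf{i}_1+j\leq(1/2+2\eta)\bn$. By the choice of $\eta$, then, $f(i+1)\geq e^{-\zeta/2}f(i)$ for $\mathbf{i}_1\leq i<\mathbf{i}_1+j$, and
\[
\PP(|\bC_0|>k+j\mid\mathcal{S})\geq f(\mathbf{i}_1+j)\geq e^{-\zeta j/2}f(\mathbf{i}_1).
\]
The probability that $|\bC_0|>k$ with such a skeleton is therefore at most
\[
(2k+1)\,e^{\zeta j/2}\,\theta_{k+j}=e^{-\zeta k-\zeta\eta\varepsilon k/2+o(k)}.
\]
Multiply by $2k$ and compare with $\lambda_k=e^{-\zeta k+o(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm spend}]
Let $W$ be finite or have finite complement, so that $T=W\setminus W^{-r}$ is finite. All neighbors of a voxel of $W^{-r}$ lie in $W$. Hence
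\begin{equation} \label{eq edge}
\textrm{a connected set that meets $W$ but not $T$ is contained in $W^{-r}$.}
\end{equation}
Let $\mathcal{A}$ be the event that $|\bC_0|>k$ and the origin is the first voxel of $\bC_0$, so that $\PP(\mathcal{A})=\lambda_k$. By stationarity, the probability that $v$ is the first voxel of a component with more than $k$ voxels in $W$ is
\[
\sigma(v)=\PP\big(\mathcal{A},\ |(\bC_0+v)\cap W|>k\big).
\]

To each of the $\bn$ switches met by $\bC^\circ$, with center $u$, assign the \emph{probe} $u+(r+1)e_1$. The cubes of radius $r$ around the probes are disjoint subsets of $\bC^\circ$. If the skeleton is good, let $\mathbf{w}$ be a uniformly chosen probe, independent of the states of the switches given $\mathcal{S}$. Otherwise let $\mathbf{w}=0$. We claim that, for some $c>0$ and all large $k$,
\begin{equation} \label{eq transport}
\sigma(v)\leq\PP(\mathcal{A},\ \mathbf{w}+v\in W^{-r})+\delta(v),\qquad\textrm{with $\delta\geq0$ and $\sum_v\delta(v)\leq e^{-ck}\lambda_k|T|$.}
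\end{equation}

Suppose first that the skeleton is not good. If $\mathcal{A}$ occurs and $\bC_0+v$ meets $W$, then by (\ref{eq edge}) either $v\in W^{-r}$ or $\bC_0+v$ meets $T$. The latter happens for at most $|\bC_0||T|$ values of $v$. Lemma \ref{lem good} bounds the resulting contribution to $\sum_v\delta(v)$ as required.

Now condition on a good skeleton. Let $j$ be the number of probes $w$ with $w+v\notin W^{-r}$. For each of them $B_r(w)+v$ contains a voxel outside $W$, so $|(\bC_0+v)\cap W|\leq|\bC_0|-j$. By (\ref{eq overshoot}), and by convexity of $j\mapsto\beta^j$ on $[0,\bn]$,
\[
\PP\big(\mathcal{A},\ |(\bC_0+v)\cap W|>k\mid\mathcal{S}\big)\leq\beta^j\,\PP(\mathcal{A}\mid\mathcal{S})\leq\big(1-j/\bn+\beta^{\bn}\big)\PP(\mathcal{A}\mid\mathcal{S}).
\]
Here $(1-j/\bn)\PP(\mathcal{A}\mid\mathcal{S})=\PP(\mathcal{A},\ \mathbf{w}+v\in W^{-r}\mid\mathcal{S})$. Let $\bar\bC$ be $\bC^\circ$ together with the centers of its $\bn$ switches. If $\bar\bC+v$ misses $T$, the term $\beta^{\bn}$ can be dropped, because by (\ref{eq edge}) either the left-hand side is zero or $j=0$. A good skeleton has $\mathbf{i}_0>0$, so $|\bar\bC|\leq2|\bC^\circ|\leq2k$. Good skeletons therefore contribute at most $2k|T|\beta^{\varepsilon k}\lambda_k$ to $\sum_v\delta(v)$. This proves (\ref{eq transport}).

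For finite $W$, we have $\sum_v\PP(\mathcal{A},\ \mathbf{w}+v\in W^{-r})=\lambda_k|W^{-r}|$, and summing (\ref{eq transport}) gives (\ref{eq spend}). For $W=\mathbb{Z}^d\setminus A$, the complement of $W^{-r}$ is $A^{+r}$, and $T\subseteq A^{+r}$. The left-hand side of (\ref{eq release}) then equals
\[
\sum_v\big(\lambda_k-\sigma(v)\big)\geq\sum_v\PP(\mathcal{A},\ \mathbf{w}+v\in A^{+r})-\sum_v\delta(v)\geq\lambda_k(1-e^{-ck})|A^{+r}|. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem sidak}}

We first show that large components do not come in pairs.

\begin{lemma} \label{lem pairs}
The probability $\nu_k$ that two distinct components of $\bU$, each with more than $k$ voxels, meet $B_{5k}(0)$ is at most $e^{-2\zeta k+o(k)}$.
\end{lemma}

\begin{proof}
Fix $u,v\in B_{5k}(0)$, and suppose that $\bC_u\neq\bC_v$ both have more than $k$ voxels. Take a connected subset of $\bC_v$ that contains $v$ and has $k+1$ voxels. It either avoids $\bC_u^{+(2\rho+1)}$ or contains a voxel $w\in B_k(v)$ of that set.

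The event $\{\bC_u=C\}$ depends on the field in $C^{+1}$, so it is independent of the field outside $C^{+(2\rho+1)}$. Summing over $C$, the first case has probability at most $\theta_k^2$.

In the second case, the components that meet $B_{2\rho+1}(w)$ have more than $2k$ voxels in total. For fixed $w$ this event is increasing, and together with $B_{2\rho+1}(w)\subseteq\bU$ it implies $|\bC_w|>2k$. By Harris' inequality and (\ref{eq open}), its probability is at most a constant times $\theta_{2k}$. Sum over the polynomially many $u,v,w$ and use Lemma \ref{lem rate}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem sidak}]
All $o(1)$ terms refer to $k\to\infty$, and are uniform in $M$ and $A$.

Tile $\mathbb{Z}^d$ by cubes $Q$ of side $k^2$. Averaging over the shifts of the tiling, we can choose it so that $\sum_Q|M\cap Q^{+k}|\leq m(1+2/k)^d$. Every connected set of $k+1$ voxels lies in some $Q^{+k}$, and $\lambda_k|Q^{+k}|=o(1)$. By Harris' inequality and (\ref{eq spend}),
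\begin{equation} \label{eq lower}
1-\alpha_M\geq\prod_Q\big(1-\lambda_k|M\cap Q^{+k}|\big)\geq\exp\{-(1+o(1))m\lambda_k\}.
\end{equation}

Let $\mathcal{L}_u$ be the event that $u$ lies in a connected set of $k+1$ open voxels of $M\setminus A$. The event of interest is $\mathcal{G}=\bigcap_u\mathcal{L}_u^c$. Let $\mathcal{K}_v$ be the event that $v$ is the first voxel of a component $C$ with $k<|C|\leq2k$ and $|C\setminus A|\leq k$. Such a component meets $A$, so it lies in $A^{+2k}\subseteq M$. Therefore
\begin{equation} \label{eq inclusion}
\{\chi_{M\cap\bU}\leq k\}\subseteq\mathcal{G}\cap\bigcap_{v\in A^{+2k}}\mathcal{K}_v^c.
\end{equation}
The expected number of components that meet $A$ and have more than $2k$ voxels is at most $|A|\theta_{2k}$. By (\ref{eq release}) and Lemma \ref{lem rate}, we get $\sum_v\PP(\mathcal{K}_v)\geq(1-o(1))\lambda_k|A^{+r}|$.

We now condition sequentially, as in \cite{Boppana1989}. Order the voxels of $A^{+2k}$, and let $\mathcal{H}$ be the intersection of $\mathcal{G}$ and all $\mathcal{K}_u^c$ with $u$ before $v$. Write $\mathcal{H}=\mathcal{H}_1\cap\mathcal{H}_2$, where $\mathcal{H}_1$ collects the events $\mathcal{L}_u^c$ and $\mathcal{K}_u^c$ with $u\in B_{5k}(v)$, and $\mathcal{H}_2$ the others. The events $\mathcal{L}_u$ and $\mathcal{K}_u$ depend only on the field in $B_{2k}(u)$, so $\mathcal{K}_v$ is independent of $\mathcal{H}_2$ if $k\geq2\rho$. By (\ref{eq inclusion}), $\PP(\mathcal{H}_2)\geq1/2$. The component that realizes $\mathcal{K}_v$ cannot realize any $\mathcal{L}_u$ or any other $\mathcal{K}_u$, so $\PP(\mathcal{K}_v\setminus\mathcal{H}_1)\leq\nu_k$. Hence
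\[
\PP(\mathcal{K}_v\mid\mathcal{H})\geq\frac{\PP(\mathcal{K}_v\cap\mathcal{H})}{\PP(\mathcal{H}_2)}\geq\PP(\mathcal{K}_v)-2\nu_k.
\]
Multiply the complementary probabilities over $v$. Since $|A^{+2k}|\leq(4k+1)^d|A|$, we obtain from (\ref{eq inclusion}) and Lemma \ref{lem pairs} that
\[
1-\alpha_M\leq\PP(\mathcal{G})\exp\{-(1-o(1))\lambda_k|A^{+r}|\}.
\]
By (\ref{eq lower}), $\lambda_k\geq-(1-o(1))m^{-1}\log(1-\alpha_M)$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem second}}

Let $N_0=N\cap M_0$, $\bq_v=1-\Phi(\bx_v)$ and $w=2\rho+k'$. For $v\in N$ we have $\bq_v\leq\mathbf{p}_v$. The positive constants $c_1,c_2,\ldots$ depend only on $d$, $\kappa$, $z$ and $k'$.

\paragraph{Inactive voxels in $\bS$ are linked to the signal.}
Suppose that $\chi_{N\cap\bU}\leq k$ and $v\in N\cap\bS$. The significant cluster of $v$ must contain an active voxel. A shortest path to $A$ inside that cluster consists of at most $k$ open inactive voxels, followed by an active one. That active voxel is within distance $k$ of $v\in M_0$, so it belongs to $A_0$. If $A_0$ is empty, then $N\cap\bS$ is empty and we can take $\mathcal{E}=\emptyset$.

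Otherwise, let $\delta_v$ be the distance from $v$ to $A_0$. Let $\mathcal{F}_v$ be the sure event if $\delta_v\leq w+1$. For larger $\delta_v$, let it be the event that $\bU\setminus B_w(v)$ contains a connected set of at least $\delta_v-w-1$ voxels that meets $B_{w+1}(v)$. The part of the path after its last visit to $B_w(v)$ shows that
\begin{equation} \label{eq link}
\textrm{if $\chi_{N\cap\bU}\leq k$ and $v\in N\cap\bS$, then $\mathcal{F}_v$ occurs.}
\end{equation}
The event $\mathcal{F}_v$ is increasing, and it does not depend on the noise in $B_{\rho+k'}(v)$. By (\ref{eq subcritical}), $\PP(\mathcal{F}_v)\leq c_1e^{-c_2\delta_v}$. At most $(2j+1)^d|A_0|$ voxels have $\delta_v=j$. So we can fix $r$ such that
\begin{equation} \label{eq sums}
\sum_{v\in N_0}\PP(\mathcal{F}_v)\leq|N\cap A_0^{+r}|+\tfrac14|A_0|,\qquad\sum_{v\in N_0}\PP(\mathcal{F}_v)^{1/2}\leq c_3|A_0|.
\end{equation}

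\paragraph{The Simes bound.}
Let $\mathbf{i}$ be the largest $i\geq0$ for which at least $i$ voxels $v\in N_0$ satisfy both $\mathcal{F}_v$ and $\bq_v\leq i\alpha/m$. This is an increasing function of the noise. An error of (\ref{eq simes}) requires, for some $i\geq1$, at least $i$ voxels in $N\cap\bS$ with $\mathbf{p}_v\leq i\alpha/m$. If $\chi_{N\cap\bU}\leq k$, then by (\ref{eq link}) an error implies $\mathcal{E}_1=\{\mathbf{i}\geq1\}$.

We use the argument of \cite{Benjamini2001}, in the form given by \cite{Blanchard2008}. With $\mathbf{g}=\max\{\mathbf{i},1\}$,
\[
\PP(\mathcal{E}_1)\leq\sum_{v\in N_0}\EE\big[1_{\mathcal{F}_v}\,1\{\bq_v\leq\mathbf{g}\alpha/m\}/\mathbf{g}\big].
\]
Fix $v$ and condition on the part of the noise that is orthogonal to $\bx_v$. This determines $\mathcal{F}_v$ and leaves $\bq_v$ uniform. Since $\kappa$ is positive, $\mathbf{g}=g(\bq_v)$ for a non-increasing function $g$. Let $q^*>0$ be the supremum of the $q\in(0,1)$ with $q\leq g(q)\alpha/m$. Then $g(q)\geq q^*m/\alpha$ for all $q<q^*$, so the conditional expectation of $1\{\bq_v\leq\mathbf{g}\alpha/m\}/\mathbf{g}$ is at most $\alpha/m$. Therefore
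\begin{equation} \label{eq E1}
\PP(\mathcal{E}_1)\leq\frac{\alpha}{m}\sum_{v\in N_0}\PP(\mathcal{F}_v).
\end{equation}

\paragraph{The second cluster analysis.}
An error of (\ref{eq second extent}) requires a connected set of $k'+1$ voxels in $N\cap\bS$ on which $\bx$ exceeds $z'$. In this case, let $\mathcal{E}_1$ be the event that some $v\in N_0$ satisfies $\mathcal{F}_v$ and is the first voxel of a connected set of $k'+1$ voxels on which $\bx$ exceeds $z'$. Both conditions are increasing, and the second depends only on the noise in $B_{\rho+k'}(v)$. By independence and the choice of $z'$, (\ref{eq E1}) holds again.

\paragraph{The depth rule.}
For $v\in N_0$, let $\mathbf{B}_v$ be the largest cube $B_j(v)\subseteq M_0$ in which all inactive voxels outside $B_w(v)$ are open. Its size is increasing in the noise, and is at least $\mathbf{h}_v$ if $v\in\bS$. If $\chi_{N\cap\bU}\leq k$, then $\mathbf{D}\not\subseteq A$ implies the increasing event
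\[
\mathcal{E}_2=\bigcup_{v\in N_0}\big(\mathcal{F}_v\cap\{\bq_v\leq\gamma|\mathbf{B}_v|\alpha/m\}\big).
\]
Since $\bq_v$ is independent of $(\mathcal{F}_v,\mathbf{B}_v)$, we have $\PP(\mathcal{E}_2)\leq(\gamma\alpha/m)\sum_v\EE[|\mathbf{B}_v|1_{\mathcal{F}_v}]$. We count the inactive and the active voxels of $\mathbf{B}_v$ separately.

Let $\bn_v=|\mathbf{B}_v\cap N|$. If $\bn_v\geq j$, then $\mathbf{B}_v$ contains the $j$ inactive voxels nearest to $v$, with ties broken in a fixed way. At least $j-(2w+1)^d$ of these lie outside $B_w(v)$ and must be open. By (\ref{eq open}), $\PP(\bn_v\geq j)\leq c_4e^{-c_5j}$. The Cauchy--Schwarz inequality and (\ref{eq sums}) give $\sum_v\EE[\bn_v1_{\mathcal{F}_v}]\leq c_6|A_0|$.

The active voxels of $\mathbf{B}_v$ lie in $A_0$. For these we use the cone argument of \cite{Stone1977}. Fix $a\in A_0$ and one of the $2^d$ closed orthants with apex $a$. List the voxels $v_1,v_2,\ldots$ of $N_0$ in that orthant by increasing distance to $a$. For $i\leq j$ we have $\|v_i-v_j\|_\infty\leq\|v_j-a\|_\infty$, so $a\in\mathbf{B}_{v_j}$ implies $\bn_{v_j}\geq j$. Therefore
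\[
\sum_{v\in N_0}\PP(a\in\mathbf{B}_v)\leq2^d\sum_{j\geq1}c_4e^{-c_5j}=c_7.
\]
With $\gamma=1/(4c_6+4c_7)$ we obtain $\PP(\mathcal{E}_2)\leq\alpha|A_0|/(4m)$.

Take $\mathcal{E}=\mathcal{E}_1\cup\mathcal{E}_2$. The lemma follows from (\ref{eq sums}) and (\ref{eq E1}), because $|N\cap A_0^{+r}|\leq|M\cap A_0^{+r}|-|A_0|$. \qed

\subsection{Proof of Theorem \ref{thm main}}

Take $r$, $\gamma$ and $\mathcal{E}$ from Lemma \ref{lem second}. The bound $\mathbf{a}^*$ makes no error on the event $\{\chi_{N\cap\bU}\leq k\}\cap\mathcal{E}^c$, so it suffices to show that this event has probability at least $1-\alpha$. Put $\eta=\frac12(2r+1)^{-d}$, so that $\eta|A_0^{+r}|\leq\frac12|A_0|$.

Suppose that (\ref{eq E}) holds, so that $A_0=A$. Take $k_0\geq k_1$ with $e^{-ck_0}\leq\eta$. Since $N\cap A^{+r}\subseteq N\setminus N^{-r}$, inequality (\ref{eq spend}) gives
\[
\PP(\chi_{N\cap\bU}>k)\leq\frac{\alpha}{m}\big(|N\setminus A^{+r}|+\eta|N\cap A^{+r}|\big)\leq\frac{\alpha}{m}\big(|M\setminus A^{+r}|+\tfrac12|A|\big).
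\]
This bound and the bound on $\PP(\mathcal{E})$ add up to $\alpha$.

Suppose instead that (\ref{eq Q}) holds, and take $k_0\geq k_2$ as well. Let $\tau=(|M\cap A_0^{+r}|-\frac12|A_0|)/m$. Then $0\leq\tau\leq1$ and $\tau\leq(1-\eta)|A_0^{+r}|/m$. Since $N\subseteq M\setminus A_0$, Lemma \ref{lem sidak} gives
\[
\PP(\chi_{N\cap\bU}\leq k)\geq(1-\alpha_M)^{1-\tau}\geq(1-\alpha)^{1-\tau}.
\]
By Lemma \ref{lem second} and Bernoulli's inequality, $\PP(\mathcal{E}^c)\geq1-\alpha\tau\geq(1-\alpha)^\tau$. Both events are decreasing, so by Harris' inequality their intersection has probability at least $1-\alpha$. \qed

\subsection{Proof of Theorem \ref{thm rigid}}

Fix a generic $y$. We first show that, if $\chi_W>k$ and $t_W(y)\leq z_W(y)$, then
\begin{equation} \label{eq rigid}
b(V;y)\leq|V\setminus W|\qquad\textrm{for all $V\subseteq M$.}
\end{equation}
For the identity put $y^{(\mathrm{id})}=y$. For every other $g\in G$, let $y^{(g)}$ equal $gy$ on $W$ and $0$ outside $W$. Let $\PP$ be the law of $y^{(\mathbf{g})}$ for $\mathbf{g}$ uniform on $G$. The data on $W$ are uniform on an orbit, so they are jointly invariant. At a voxel $v\notin W$ the data take only the values $y_v$ and $0$. By genericity $gy_v$ differs from both if $g\neq\mathrm{id}$, so $v$ is active. Hence $\PP\in\Omega_G$, with inactive set $W$.

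Since $\chi_W>k$, each $t_W(gy)$ equals $t(gy_v)$ for some $v$, so these values are finite and distinct. Exactly $\lfloor\alpha|G|\rfloor$ elements $g$ therefore have $t_W(gy)>z_W(y)$, and the identity is not among them. Consider such a $g$. As $t(0)=-\infty$, we have $t_M(hy^{(g)})=t_W(hgy)$ for all $h\in G$, so $z_M(y^{(g)})=z_W(y)$. The data $y^{(g)}$ thus have a significant cluster inside $W$, on which $b$ makes an error. If $b$ also made an error at $y$, its error probability would be at least $(\lfloor\alpha|G|\rfloor+1)/|G|>\alpha$. This proves (\ref{eq rigid}).

Now let $K$ be a quiet patch that is disconnected from $V$. If $V'\subseteq V$ has $\chi_{V'}\leq k$, then $K$ is the only connected subset of $V'\cup K$ with $k+1$ voxels. So $W'=V'\cup K$ has $\chi_{W'}>k$ and $t_{W'}(y)\leq z_{W'}(y)$.

Let $W$ attain the minimum that defines $a(V;y)$. If $\chi_W>k$, apply (\ref{eq rigid}) to $W$. Otherwise apply it to $W'$ with $V'=V\cap W$. In both cases $b(V;y)\leq a(V;y)$. Finally, taking $V'=V\setminus R$ for a smallest $k$-separator $R$ of $V$ gives $a(V;y)\leq|R|=s_k(V)$. The last statement follows because $s_k(\{v\})=0$. \qed

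\subsection{Proof of Theorem \ref{thm double}}

Let $\alpha_1=1-(1-\alpha)/(1-p)$, so that $0<\alpha_1<\alpha$, and let $0<\varepsilon<\alpha_1$. Here the $\bx_v$ are independent standard normal variables.

\paragraph{The mask.}
Take $k\geq1$ with $\theta_k<\varepsilon$. Build a set by adding voxels one at a time, in order of their distance to the origin. The probability that it contains a connected set of more than $k$ open voxels increases from 0 to 1, in steps of at most $\theta_k$. So some set $M_1$ in this sequence has
\[
\alpha_1-\varepsilon\leq\PP(\chi_{M_1\cap\bU}>k)<\alpha_1.
\]
Since $|M_1|\theta_k\geq\alpha_1-\varepsilon$, the set $M_1$ contains arbitrarily large cubes as $k$ grows. Take $k$ so large that also $\PP(\chi_{M_1\cap\bU}>k_0)>\alpha$.

Let $M_2$ be a large cube that is disconnected from $M_1$, and let $M=M_1\cup M_2$. Let $N_2$ be the set of voxels of $M_2$ whose coordinates are all even, and $A=M_2\setminus N_2$. The set $A$ is connected, every voxel of $N_2$ has a neighbor in $A$, and no two voxels of $N_2$ are neighbors. Define $u$ by $\PP(\max_{v\in N_2}\bx_v>u)=\alpha-\varepsilon$. Take $M_2$ so large that $|A|>k$, $u>z$ and $(|M_1|+1)(1-\Phi(u))<\varepsilon$. Let the mean be a constant $\mu>0$ on $A$, and zero elsewhere.

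\paragraph{The thresholds.}
Fix $\mu$ and let $n\to\infty$. By the strong law of large numbers and the Lindeberg central limit theorem, for almost every data sequence the sign-flipping distribution of the $t$-statistics converges to a centered Gaussian law. Its correlations are the normalized uncentered second moments of the observations. It is therefore the law of $\bx^*$, where
\[
\bx^*_v=\bx_v\quad(v\notin A),\qquad\bx^*_v=\frac{\bx_v+\mu\mathbf{w}}{\sqrt{1+\mu^2}}\quad(v\in A),
\]
and $\mathbf{w}$ is another independent standard normal variable. As $\mu\to\infty$, all $\bx^*_v$ with $v\in A$ tend to $\mathbf{w}$.

If no voxel of $A$ exceeds $z$, the clusters in $M_2$ are single voxels. For large $\mu$, the probability that $\bx^*$ has a cluster larger than $k$ is thus less than $1-(1-p)(1-\alpha_1)=\alpha$. By the union bound, $\PP(\max_v\bx^*_v>u)<\alpha$ for large $\mu$ as well. Fix such a $\mu$. All these events have boundaries of probability zero. It follows that $k_0<\hat{\mathbf{k}}\leq k$ and $\hat{\mathbf{u}}\leq u$ with probability tending to one.

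\paragraph{The errors.}
The observed statistics tend to infinity on $A$, and converge in distribution to independent standard normals elsewhere. With probability tending to one, $A$ lies in a significant cluster and the thresholds satisfy the bounds above. In that case any cluster of more than $k$ voxels in $M_1$ is reported, and so is any voxel of $N_2$ with a statistic above $u$. These two events are independent, and both are errors. The limit inferior of the error probability is therefore at least
\[
1-(1-\alpha_1+\varepsilon)(1-\alpha+\varepsilon).
\]
As $\varepsilon$ was arbitrary, the theorem follows. \qed

\end{document}
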